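\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dto}{\xrightarrow{\;d\;}}
\newcommand{\pto}{\xrightarrow{\;p\;}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dbar}{\bar d}
\newcommand{\T}{^{\!\top}}
\newcommand{\thfe}{\hat\theta_{\mathrm{fe}}}
\newcommand{\lh}{\hat\lambda}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
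\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rank-one variance inflation after data-driven selection of a fractional-power basis:
a necessary and sufficient condition on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the basis of a polynomial estimator from the data need not change its covariance
formula. For a fixed sign-preserving fractional-power basis, \citet{Za} showed that estimating
the noise moments adds a rank-one term to the oracle covariance. We extend this theorem to a
basis chosen by an arbitrary permutation-invariant function of the centered residuals of a
rounded least-squares fit. The choice need not converge, the best basis need not be unique,
exponents may be arbitrarily close, and the sample is not split. The limit law has covariance
$c_2\bar g\,Q^{-1}+c_2(1-\bar g)\,Q^{-1}\dbar\dbar\T Q^{-1}$.
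Here $c_2$ is the noise variance, $\bar g$ the mean variance reduction factor of the selected
basis, and $\dbar$ and $Q$ the first two moments of the signal gradient. Beyond moment and design
conditions, we require that shifting the noise by $\pm s$, with a random sign, moves its law by
$o(s)$ in Hellinger distance. This is strictly weaker than finite Fisher information. It is also
necessary: if a density violates it and some basis improves on least squares, then some
permutation-invariant choice from the residuals makes Wald intervals undercover. Under the
condition, minimizing the estimated variance gives a normal limit and exact asymptotic coverage,
even at ties. For every other rule, one extra degree of freedom makes Wald regions valid.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem}

A polynomial estimator refines least squares with a score built from a few powers of the
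residuals. Its accuracy depends on the exponents, and the best exponents depend on the unknown
noise law. It is therefore natural to choose them from the same residuals. We ask what this
choice does to the limit law of the estimator.

The starting point is the rank-one theorem of \citet[Sect.~5.3]{Za}. For one fixed basis with
oracle variance reduction factor $g$, the feasible estimator has asymptotic covariance
\begin{equation}\label{eq:source}
\Sigma(g)=c_2\,g\,Q^{-1}+c_2(1-g)\,Q^{-1}\dbar\dbar\T Q^{-1}.
\end{equation}
The first term is the oracle covariance, and the second is the price of estimated centering.
Consistency of the weights and a uniform stochastic expansion are among the hypotheses.
Section~7.3 of that paper restricts data-driven selection to a unique best basis that is
separated from its competitors and found with probability tending to one. At ties and near ties
it expects a post-selection mixture for which the formula cannot be used.

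We show that none of these restrictions is needed. Round the least-squares estimate to a grid of
mesh $\eta/\sqrt n$, for any fixed $\eta>0$, and choose the basis in any way from the unordered
centered residuals of the rounded fit. Theorem~\ref{thm:main} gives the limit law of the resulting
estimator. Its covariance is $\Sigma(\bar g)$, where $\bar g$ is the limiting mean of the
selected factor. The condition on the noise law $P$ is
\begin{equation}\label{eq:H}
H\bigl(\tfrac12P_s+\tfrac12P_{-s},\,P\bigr)=o(s)\qquad\text{as }s\downarrow0,\tag{H}
\end{equation}
where $P_s$ is $P$ shifted by $s$ and $H$ is the Hellinger distance.
Theorem~\ref{thm:converse} shows that \eqref{eq:H} is necessary, and Remark~\ref{rem:round} that
rounding cannot be omitted.

The difficulty is that an arbitrary rule has no expansion. It may react to the extreme residuals
or to their finest spacings, and the residuals depend on the error of the first stage. We prove
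that under \eqref{eq:H} the unordered residuals carry no information about that error, in the
sense of total variation. Along the way we derive the high-level hypotheses of the fixed-basis
theorem from conditions on the noise, uniformly over a continuum of bases.

\subsection{Related results}

\subsubsection{Fractional-power bases}
The basis family was introduced by \citet{Zb}. The most recent extension known to us,
\citet{Zc}, applies \eqref{eq:source} to a two-sided dictionary with fixed exponents above $1/2$.
It exhibits selection criteria with two optima and leaves the theory of adaptive selection open.

\subsubsection{Scores chosen from the data}
The usual route to a limit law is to show that the selected score converges. This is done for
trimmed means by \citet{Jaeckel} and for partially adaptive regression by \citet{McDonald}.
A recent instance is \citet[Theorems~6.1--6.2]{Miao}, with a finite candidate set and a unique
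optimum. Adaptive estimators \citep{Bickel,Newey} and the optimal convex $M$-estimator of
\citet{Feng} likewise use a particular score estimate with a known limit. Without convergence,
post-selection laws are in general not normal \citep{Leeb}. \citet{Sarfati} obtain valid inference
after screening on diagnostics that are jointly asymptotically normal with the estimator. Our
rules need neither a limit nor such a representation.

\subsubsection{Order statistics and invariance}
The idea of selecting a score from the order statistics comes from adaptive rank tests
\citep{Hogg}; see also \citet{HW} and \citet{HM}. Under a null hypothesis that makes the sample
exchangeable, such a selection is exactly independent of the ranks. For estimation the sample
must be replaced by fitted residuals, and \eqref{eq:H} is what this replacement requires.
Rounding the first stage is Le Cam's discretization device \citep[Sect.~5.7]{vdV}.

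\citet{Lockhart} shows that permutation-invariant tests are powerless against contiguous
heterogeneity in normal and exponential-family models. \citet{HNW} compare a randomly permuted
independent sample with an i.i.d.\ sample through a $\chi^2$ capacity. Lemma~\ref{lem:order} is a
result of this kind that uses only Hellinger distances and needs no contiguity.
Condition~\eqref{eq:H} is a Hellinger analogue of the second-difference smoothness of
\citet{Zygmund}. We know of no earlier characterization of post-selection validity by such a
condition.

\section{Model, noise, bases and notation}\label{sec:model}

The observations are
\[
y_i=r_i(\theta_0)+\veps_i,\qquad i=1,\dots,n,\qquad \theta_0\in\R^p .
\]
The known functions $r_i$ and the parameter $\theta_0$ may change with $n$. Put
$d_i=\nabla r_i(\theta_0)$ and
\[
Q_n=\frac1n\sum_i d_id_i\T,\quad \dbar_n=\frac1n\sum_i d_i,\quad D_i=d_i-\dbar_n,\quad
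G_n(a)=\frac1{\sqrt n}\sum_i D_i\,a(\veps_i),\quad \xi_n=\sqrt n\,\bar\veps .
\]
Since $\sum_iD_i=0$, adding a constant to the function $a$ does not change $G_n(a)$.

Let $\varphi_q(x)=\sgn(x)|x|^q$. A \emph{basis} is a tuple $\lambda=(q_1,\dots,q_S)$ of distinct
exponents with $q_1=1$, and $\Phi_\lambda=(\varphi_{q_1},\dots,\varphi_{q_S})\T$. Fix $S_0$ and
$0<q_-\le1\le q_+<\infty$. The candidate set $\Lambda$ is any set of bases with $S\le S_0$ and
exponents in $[q_-,q_+]$. Its closure $\bar\Lambda$ is compact; tuples of different lengths lie in
different components. For each basis define
\begin{equation}\label{eq:score}
\begin{gathered}
m=\E\Phi_\lambda(\veps),\qquad F=\Cov\Phi_\lambda(\veps),\qquad b=\E\Phi_\lambda'(\veps),\\
\psi_\lambda=b\T F^{-1}(\Phi_\lambda-m),\qquad \kappa_\lambda=b\T F^{-1}b,\qquad
g_\lambda=\frac1{c_2\kappa_\lambda}.
\end{gathered}
\end{equation}
Then $\Var\psi_\lambda(\veps)=\kappa_\lambda$ and $\Cov(\psi_\lambda(\veps),\veps)=b_1=1$, so
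$g_\lambda\le1$. The oracle covariance for this basis is $c_2g_\lambda Q^{-1}$.

We normalize the Hellinger distance by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The function
$H^2$ is jointly convex and subadditive over products, and $\TV^2\le H^2\le\chi^2$.

\subsection{Regularity conditions}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item On a ball of fixed radius around $\theta_0$, the $r_i$ are twice continuously
differentiable, with first and second derivatives bounded uniformly in $i$ and $n$.
\item $Q_n\to Q>0$ and $\dbar_n\to\dbar$. We write $V=Q-\dbar\dbar\T$.
\item The errors are i.i.d.\ with law $P$, mean zero and variance $c_2\in(0,\infty)$.
\item One of the following holds.
\begin{enumerate}
\item $P$ has a density that is bounded near zero, and $\E|\veps|^{2q^*}<\infty$ for some
$q^*>q_+$.
\item $\Lambda$ is finite, $\E|\veps|^{2q_+}<\infty$, and each $F$ is nonsingular. If some
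exponent is below one, $P$ has a bounded density on a neighborhood of zero.
\end{enumerate}
\item The least-squares estimate $\check\theta$ is $\sqrt n$-consistent and solves the normal
equations with probability tending to one.
\end{enumerate}
\end{assumption}

Condition~\eqref{eq:H} is stated separately wherever it is used. The following lemma, proved in
Appendix~\ref{app:H}, shows that it is mild.

\begin{lemma}\label{lem:H}
Every law with finite Fisher information for location satisfies \eqref{eq:H}. So does some law
with a bounded density, moments of all orders and infinite Fisher information.
\end{lemma}

In particular, \eqref{eq:H} holds for exponential power noise with shape exponent above $1/2$.

\section{The feasible scheme with a selected basis}\label{sec:feasible}

For a given basis we use the estimator of \citet[Sect.~4]{Za}. Let $\tilde\theta$ be any
$\sqrt n$-consistent estimate, with residuals $e_i=y_i-r_i(\tilde\theta)$, their mean $\bar e$,
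and $e_i^c=e_i-\bar e$. Let $\hat m$ and $\hat F$ be the sample mean and covariance of the vectors
$\Phi_\lambda(e_i^c)$, and put
\[
\hat c_2=\frac1n\sum_i(e_i^c)^2,\qquad
\hat b=\frac1n\sum_i\Phi_\lambda'\bigl(\max\{|e_i^c|,\ell_n\}\bigr),\qquad
\ell_n=\hat c_2^{1/2}n^{-3/4}.
\]
Substitution in \eqref{eq:score} gives $\hat\psi_\lambda$ and $\hat\kappa_\lambda$. Let
$\tilde d_i=\nabla r_i(\tilde\theta)$, with mean $\tilde d$ and second-moment matrix $\tilde Q$,
and let $\tilde D_i=\tilde d_i-\tilde d$ and $\tilde V=\tilde Q-\tilde d\tilde d\T$. The estimator
and its covariance estimate are
\begin{equation}\label{eq:step}
\thfe(\lambda)=\tilde\theta+\frac{\tilde Q^{-1}}{n\hat\kappa_\lambda}\sum_i\tilde d_i\,
\hat\psi_\lambda(e_i),\qquad
\hat\Sigma_\lambda=\tilde Q^{-1}\bigl(\tilde V/\hat\kappa_\lambda
+\hat c_2\,\tilde d\tilde d\T\bigr)\tilde Q^{-1}.
\end{equation}

To select the basis, fix $\eta>0$ and let $\theta^\#$ be the point of $(\eta/\sqrt n)\mathbb Z^p$
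nearest to $\check\theta$. Put $t^\#=\sqrt n(\theta^\#-\theta_0)$ and
\begin{equation}\label{eq:shifts}
u_i(t)=r_i(\theta_0)-r_i(\theta_0+t/\sqrt n),\qquad s_i(t)=u_i(t)-\frac1n\sum_ju_j(t),\qquad
x_i=\veps_i+s_i(t^\#).
\end{equation}
A \emph{selection rule} is any measurable, permutation-invariant function
$\lh=\lh_n(x_1,\dots,x_n)$ with values in $\Lambda$. The centered residuals of $\theta^\#$ are
$x_i-\bar x$, so every permutation-invariant function of them is a selection rule. If
$\sum_ir_i(\theta)$ does not depend on $\theta$, the $x_i$ are the residuals of $\theta^\#$
themselves.

The main example is the \emph{minimum-variance rule}. It maximizes $\hat\kappa_\lambda$, computed
at $\theta^\#$, over $\Lambda$ up to $o_p(1)$. Pretests of skewness, kurtosis or normality are
also selection rules, as are maximum likelihood fits of a shape parameter to the centered
residuals.

\section{Main result}\label{sec:main}

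\subsection{An expansion uniform in the basis}

\begin{lemma}\label{lem:exp}
Let Assumption~\ref{ass} hold and put $t=\sqrt n(\tilde\theta-\theta_0)$. Then
$\psi_\lambda\in L^2(P)$ and $\kappa_\lambda$ extend continuously to $\bar\Lambda$, the processes
$\lambda\mapsto G_n(\psi_\lambda)$ are tight in $C(\bar\Lambda;\R^p)$, and $\hat c_2\pto c_2$.
Uniformly in $\lambda\in\Lambda$, we have $\hat\kappa_\lambda=\kappa_\lambda+o_p(1)$ and
\begin{align}
n^{-1/2}\textstyle\sum_i\tilde D_i\hat\psi_\lambda(e_i)
&=G_n(\psi_\lambda)-\kappa_\lambda Vt+o_p(1),\label{eq:U}\\
\sqrt n\,\bigl(\thfe(\lambda)-\theta_0\bigr)
&=Q^{-1}\bigl[G_n(\psi_\lambda)/\kappa_\lambda+\dbar\,\xi_n\bigr]+o_p(1).\label{eq:exp}
\end{align}
Moreover,
\begin{equation}\label{eq:nls}
\sqrt n\,(\check\theta-\theta_0)=Q^{-1}\bigl[G_n(\varphi_1)+\dbar\,\xi_n\bigr]+o_p(1).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:exp}. The estimator depends on the basis only through its span,
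so the powers may be replaced by their divided differences in the exponent. These stay linearly
independent when exponents merge, and Cauchy's formula writes all of them as integrals over one
contour.

\subsection{Separating the selection from the estimation error}

By \eqref{eq:exp}, it remains to find the joint law of $\lh$ and $G_n$. We first treat
deterministic shifts $s=(s_1,\dots,s_n)$, which may depend on $n$. Let $G(a)$, $a\in L^2(P)$, be
jointly Gaussian centered vectors with
$\Cov(G(a),G(a'))=\Cov(a(\veps),a'(\veps))\,V$. For fixed $a_1,\dots,a_k\in L^2(P)$ write
$\mathbf G_n=(G_n(a_j))_{j\le k}$ and $\mathbf G=(G(a_j))_{j\le k}$.

\begin{lemma}\label{lem:order}
Assume \eqref{eq:H}. If $\sum_is_i=0$ and $\max_i|s_i|=O(n^{-1/2})$, then the total variation
distance between the laws of the order statistics of $(\veps_i+s_i)_{i\le n}$ and of
$(\veps_i)_{i\le n}$ tends to zero. Moreover, $\TV(P_u,P)\to0$ as $u\to0$.
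\end{lemma}

\begin{lemma}\label{lem:indep}
Assume items 1--3 of Assumption~\ref{ass}, that $\TV(P_u,P)\to0$ as $u\to0$, and that
$\max_i|s_i|\to0$. Let $W_n\in\R^l$ be a permutation-invariant function of $\veps+s$ with
$W_n\dto W$. Then $(W_n,\mathbf G_n)\dto(W,\mathbf G)$ with $W$ and $\mathbf G$ independent.
\end{lemma}

The proofs are in Appendices~\ref{app:order} and~\ref{app:indep}. Lemma~\ref{lem:indep} holds for
every noise density, but it is not enough on its own. The actual shifts depend on $t^\#$, which is
correlated with $G_n$. Lemma~\ref{lem:order} prevents the rule from detecting $t^\#$.

\begin{proposition}\label{prop:dec}
Let Assumption~\ref{ass} and \eqref{eq:H} hold. If $W_n\in\R^l$ is a permutation-invariant
function of $(x_1,\dots,x_n)$ and $W_n\dto W$, then $(W_n,\mathbf G_n)\dto(W,\mathbf G)$ with $W$
and $\mathbf G$ independent.
\end{proposition}

\begin{proof}
Write $W_n=w_n(x)$. After applying $\arctan$ to each coordinate we may take $w_n$ uniformly
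bounded, and we may include $\varphi_1$ among the $a_j$. The vector $t^\#$ lies in
$o_n+\eta\mathbb Z^p$ for a deterministic $o_n\in[0,\eta)^p$. Every subsequence has a further
subsequence along which $o_n\to o$ and $(w_n(\veps),\xi_n)\dto(W^0,\xi)$. We work along it.

Fix $j\in\mathbb Z^p$ and put $W_{n,j}=w_n\bigl(\veps+s(o_n+\eta j)\bigr)$. These shifts are
deterministic, of order $n^{-1/2}$, and sum to zero. Hence $\xi_n$ is the same function of the
shifted sample as of the unshifted one, and Lemma~\ref{lem:order} gives
$(W_{n,j},\xi_n)\dto(W^0,\xi)$. The limit does not depend on $j$. By Lemma~\ref{lem:indep} and
\eqref{eq:nls},
\[
\bigl(W_{n,j},\,\mathbf G_n,\,\sqrt n(\check\theta-\theta_0)\bigr)\dto(W^0,\mathbf G,Y),
\qquad Y=Q^{-1}[G(\varphi_1)+\dbar\,\xi],
\]
where $\mathbf G$ is independent of $(W^0,\xi)$.

Let $C_j$ be the cube of side $\eta$ centered at $o+\eta j$. Since $Y\sim N(0,c_2Q^{-1})$, it
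avoids the boundaries of these cubes almost surely. On the event $t^\#=o_n+\eta j$ we have
$W_n=W_{n,j}$. So for bounded continuous $f$,
\[
\E\bigl[f(W_n,\mathbf G_n);\ t^\#=o_n+\eta j\bigr]\to\E\bigl[f(W^0,\mathbf G);\ Y\in C_j\bigr].
\]
Tightness of $t^\#$ allows summation over $j$, which gives
$(W_n,\mathbf G_n)\dto(W^0,\mathbf G)$. In particular $W^0$ has the law of $W$, so the limit is
the same for all subsequences.
\end{proof}

\subsection{The rank-one theorem after selection}

The pairs $(g_{\lh},\xi_n/\sqrt{c_2})$ are tight for every choice of $\lh$. Since no convergence
of the rule is assumed, we describe the limit along any subsequence on which these pairs converge
in law.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that either
\begin{enumerate}
\item[(i)] $P$ satisfies \eqref{eq:H} and $\lh$ is an arbitrary selection rule, or
\item[(ii)] $\lh\in\Lambda$ is any statistic that converges in probability to a point of
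$\bar\Lambda$.
\end{enumerate}
Along any subsequence on which $(g_{\lh},\xi_n/\sqrt{c_2})\dto(\gamma,Z_0)$, we have, jointly with
this convergence,
\begin{equation}\label{eq:limit}
\sqrt n\,\bigl(\thfe(\lh)-\theta_0\bigr)\dto
\sqrt{c_2}\;Q^{-1}\bigl(\sqrt\gamma\,V^{1/2}Z+\dbar\,Z_0\bigr),\qquad
\hat\Sigma_{\lh}\dto\Sigma(\gamma),
\end{equation}
where $Z_0\sim N(0,1)$, and $Z\sim N(0,I_p)$ is independent of $(\gamma,Z_0)$. The limit law of the
estimator has mean zero and covariance
\begin{equation}\label{eq:main}
c_2\,\bar g\,Q^{-1}+c_2(1-\bar g)\,Q^{-1}\dbar\dbar\T Q^{-1},\qquad\bar g=\E\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Embed $\bar\Lambda$ in a Euclidean space, and pass to a further subsequence along which
$W_n=(\lh,\xi_n/\sqrt{c_2})\dto(L,Z_0)$. By continuity we may take $\gamma=g_L$.

In case (i), $W_n$ is a permutation-invariant function of $x$, because $\bar x=\bar\veps$.
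Proposition~\ref{prop:dec} therefore gives $(W_n,\mathbf G_n)\dto((L,Z_0),\mathbf G)$ with
independent components. In case (ii) the same holds by the Lindeberg theorem, because $L$ is
constant and $\sum_iD_i=0$ makes $\xi_n$ uncorrelated with $\mathbf G_n$.

By the tightness in Lemma~\ref{lem:exp}, the process $\lambda\mapsto G_n(\psi_\lambda)$ converges
in $C(\bar\Lambda;\R^p)$, jointly with $W_n$, to a Gaussian process independent of $(L,Z_0)$.
Evaluation is jointly continuous in the function and the point, so
$G_n(\psi_{\lh})\dto G(\psi_L)$. Given $(L,Z_0)$, this vector is $N(0,\kappa_LV)$. We may thus
write $G(\psi_L)/\kappa_L=\sqrt{c_2\gamma}\,V^{1/2}Z$ with $Z$ independent of $(L,Z_0)$.

Now \eqref{eq:limit} follows from \eqref{eq:exp} and the uniform consistency of
$\hat\kappa_\lambda$. The limit depends only on the law of $(\gamma,Z_0)$, so the further
subsequence can be dropped. Finally, $\E[\sqrt\gamma\,Z_0Z]=0$, and the covariance is
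$c_2Q^{-1}(\bar gV+\dbar\dbar\T)Q^{-1}$. This is \eqref{eq:main}.
\end{proof}

The first term of \eqref{eq:main} averages the oracle covariances over the law of the selected
basis. The excess over that average is positive semidefinite, has rank at most one and lies along
$Q^{-1}\dbar$. Selection adds no further term.

\subsection{Consequences}

\begin{corollary}[Minimum-variance rule]\label{cor:best}
Let Assumption~\ref{ass} and \eqref{eq:H} hold, and put $g_*=\inf_\Lambda g_\lambda$. For the
minimum-variance rule,
\[
\sqrt n\,\bigl(\thfe(\lh)-\theta_0\bigr)\dto N\bigl(0,\Sigma(g_*)\bigr),\qquad
\hat\Sigma_{\lh}\pto\Sigma(g_*),
\]
whether the infimum is attained once, several times or not at all.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:exp} with $\tilde\theta=\theta^\#$ gives $g_{\lh}\pto g_*$. Hence $\gamma=g_*$ in
\eqref{eq:limit}.
\end{proof}

\begin{corollary}[Wald regions after any selection]\label{cor:wald}
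Under the conditions of Theorem~\ref{thm:main}, let $R$ be a $k\times p$ matrix of rank $k$ and put
\[
\mathcal W_n=n\,\bigl(\thfe(\lh)-\theta_0\bigr)\T R\T\bigl(R\hat\Sigma_{\lh}R\T\bigr)^{-1}
R\,\bigl(\thfe(\lh)-\theta_0\bigr).
\]
If $RQ^{-1}\dbar=0$, or if $g_{\lh}$ converges in probability to a constant, then
$\mathcal W_n\dto\chi^2_k$. In all cases,
$\limsup_n\Pr(\mathcal W_n>c)\le\Pr(\chi^2_{k+1}>c)$ for every $c$.
\end{corollary}

\begin{proof}
Work along a subsequence as in the theorem. Put $A=RQ^{-1}V^{1/2}$, $v=RQ^{-1}\dbar$ and
$M=(\sqrt\gamma A,\ v)$. Then $c_2MM\T=R\Sigma(\gamma)R\T>0$. By \eqref{eq:limit}, $\mathcal W_n$
converges in law to the squared norm of the projection of $(Z,Z_0)\sim N(0,I_{p+1})$ onto the row
space of $M$. This space has dimension $k$, and it is nonrandom if $v=0$ or $\gamma$ is constant.
It always lies in the nonrandom space $\operatorname{row}(A)\times\R$, whose dimension is at most
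$k+1$.
\end{proof}

If the model has an additive intercept, then $\dbar$ is the corresponding column of $Q$, so
$Q^{-1}\dbar$ is the unit vector of the intercept. Wald regions for all the other parameters are
then asymptotically exact after every selection rule.

\begin{corollary}[Near ties]\label{cor:local}
Let $a$ be bounded with two bounded derivatives, and let $\E a(\veps)=\E\veps a(\veps)=0$. In
case (i), Theorem~\ref{thm:main} and Corollaries~\ref{cor:best} and~\ref{cor:wald} remain true
when the errors have law $(1+a/\sqrt n)\,dP$, with all population quantities computed under $P$.
\end{corollary}

\begin{proof}
Under $P$ the log likelihood ratio is $n^{-1/2}\sum_ia(\veps_i)-\frac12\E a^2+o_p(1)$. The
alternatives are therefore contiguous, and $o_p(1)$ terms are preserved. By Taylor's formula and
$\sum_iD_i=0$,
\[
\frac1{\sqrt n}\sum_i[a(x_i)-a(\veps_i)]=-\frac1n\sum_ia'(\veps_i)D_i\T t^\#+o_p(1)=o_p(1).
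\]
Up to $o_p(1)$, the log likelihood ratio is thus a permutation-invariant function of $x$. Append
this function to $W_n$ in the proof of Theorem~\ref{thm:main}. By Le Cam's third lemma
\citep[Theorem~6.6]{vdV}, the new limit law is the old one reweighted by the limiting likelihood
ratio. Since $Z$ is independent of that ratio and $(\gamma,Z_0)$ jointly, it stays standard normal
and independent of $(\gamma,Z_0)$. The law of $Z_0$ is unchanged because $\E\veps a(\veps)=0$.
\end{proof}

Such perturbations move each $g_\lambda$ by $O(n^{-1/2})$. They turn an exact tie into a gap of
the order of the sampling error.

The rank-one coefficient can also be reduced. The device is the usual optimal weighting of moment
conditions \citep{Hansen}, and the equation below has the form of the efficient score for centered
errors \citep{Muller}. What is new is its validity after selection.

\begin{corollary}[A smaller increment]\label{cor:rw}
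Under the conditions of Theorem~\ref{thm:main}, let $g_{\lh}\pto g$, a constant, and put
$\Pi=\dbar\T Q^{-1}\dbar\in[0,1]$. The estimator
\[
\tilde\theta+\bigl(\hat\kappa_{\lh}\tilde V+\tilde d\tilde d\T/\hat c_2\bigr)^{-1}
\Bigl[\frac1n\sum_i\tilde D_i\hat\psi_{\lh}(e_i)+\tilde d\,\bar e/\hat c_2\Bigr]
\]
is asymptotically normal with covariance
\[
c_2\,g\,Q^{-1}+\frac{g}{1-(1-g)\Pi}\;c_2(1-g)\,Q^{-1}\dbar\dbar\T Q^{-1}.
\]
\end{corollary}

\begin{proof}
Put $J=V/(c_2g)+\dbar\dbar\T/c_2=[Q-(1-g)\dbar\dbar\T]/(c_2g)$. By \eqref{eq:U} and
$\sqrt n\,\bar e=\xi_n-\dbar\T t+o_p(1)$, the scaled error is
$J^{-1}[G_n(\psi_{\lh})+\dbar\,\xi_n/c_2]+o_p(1)$. The proof of Theorem~\ref{thm:main} shows that
the bracket tends to $N(0,J)$. The Sherman--Morrison formula gives $J^{-1}$.
\end{proof}

The new factor $g/(1-(1-g)\Pi)$ is below one whenever $g<1$ and $\Pi<1$. With the value
$g=0.2273$ of scenario S075 in \citet{Za}, it is $0.38$ for the chirp design of that paper
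($\Pi=0.5151$) and $0.93$ for its harmonic design ($\Pi=0.9786$).

\subsection{Relation to the fixed-basis theorem}

For a single basis, items 1--7 of the assumption in \citet{Za} imply our Assumption~\ref{ass} with
item 4(b). Case (ii) of Theorem~\ref{thm:main} then gives \eqref{eq:source}, without \eqref{eq:H}
and without rounding. Item~8 of that assumption, which postulates consistent weights and a uniform
expansion, is no longer needed, however small the positive exponents are. The earlier scheme
applies the floor $\ell_n$ only to exponents below one. For $q_j=1$ the floor has no effect, and
for $q_j>1$ it changes $\hat b_j$ by at most $q_j\ell_n^{q_j-1}$. Our results therefore cover both
versions when $\Lambda$ is finite.

Under item 4(a), no band around coinciding exponents is excluded. Growing observation windows are
also admitted. For $A\cos(\Omega i+\phi)$ with $A\ne0$ and $0<\Omega<\pi$, items 1 and~2 hold in
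the coordinates $\theta=(A,n\Omega,\phi)$, with $\dbar=0$.

\section{Scope and limits}\label{sec:limits}

\subsection{The condition on the noise is necessary}

Consider the two-sample design
\begin{equation}\label{eq:two}
r_i(\theta)=(-1)^ia_n\theta,\qquad \theta_0=0,\qquad a_n\to1,\qquad n\text{ even}.
\end{equation}
Here $Q=V=1$, $\dbar=0$, and the $x_i$ are the observed residuals of $\theta^\#$. The
conclusion~\eqref{eq:limit} would imply $\mathcal W_n\dto\chi_1^2$.

\begin{theorem}\label{thm:converse}
Let $\Lambda=\{\lambda_1,\lambda_2\}$, where $\lambda_1=(1)$ is least squares. Let $P$ have a
density, satisfy items 3 and~4 of Assumption~\ref{ass}, and give $g=g_{\lambda_2}<1$. Suppose that
\eqref{eq:H} fails. Then for every $\eta>0$ there are a design~\eqref{eq:two}, a selection rule and
$c>0$ such that, along a sequence of sample sizes,
\[
\lim\Pr(\mathcal W_n>c)>\Pr(\chi_1^2>c).
\]
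Thus, among densities with $g<1$ that satisfy items 3 and~4, the limit~\eqref{eq:limit} holds for
all designs and all selection rules if and only if \eqref{eq:H} holds.
\end{theorem}

\begin{proof}
\emph{A test that detects $t^\#$.} There are $c_0>0$ and $\sigma_j\downarrow0$ such that
$M_j=\frac12(P_{\sigma_j}+P_{-\sigma_j})$ satisfies $H(M_j,P)\ge c_0\sigma_j$. Choose
$K\in\eta\mathbb N$ with $\exp(-c_0^2K^2/2)\le1/4$. Let $n=n_j$ be the least even integer that is
at least $K^2/\sigma_j^2$, thinning the sequence so that the $n_j$ are distinct. Put
$a_n=\sigma_j\sqrt n/K\to1$. In \eqref{eq:shifts} we then have $s_i(0)=0$ and
$s_i(K)=-(-1)^i\sigma_j$.

Let $f$ and $f_j$ be the densities of $P$ and $M_j$, and define the permutation-invariant set
$A_n=\{x:\prod_if_j(x_i)>\prod_if(x_i)\}$. The affinity
$\varrho=\int\sqrt{ff_j}=1-H^2(M_j,P)/2$ satisfies $\varrho^n\le1/4$. By Markov's inequality and
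the inequality between geometric and arithmetic means,
\begin{align*}
\Pr(\veps\in A_n)&\le\varrho^n\le\tfrac14,\\
\Pr(\veps+s(K)\notin A_n)&\le
\Bigl(\int\sqrt{f/f_j}\,dP_{\sigma_j}\int\sqrt{f/f_j}\,dP_{-\sigma_j}\Bigr)^{n/2}
\le\varrho^n\le\tfrac14 .
\end{align*}
Along a diagonal subsequence, $\Pr(\veps+s(t)\in A_n)\to\beta(t)$ for every $t\in\eta\mathbb Z$.
The function $\beta$ is even, because $s(-t)$ is a permutation of $s(t)$. It is not constant,
because $\beta(0)\le1/4$ and $\beta(K)\ge3/4$.

\emph{The limit law.} By Lemma~\ref{lem:exp}, the studentized estimators for $\lambda_1$ and
$\lambda_2$ converge to a normal pair $(T_1,T_2)$ with standard marginals. Its correlation is
$\Cov(\veps,\psi_{\lambda_2})/\sqrt{c_2\kappa_{\lambda_2}}=\sqrt g$. Jointly,
$\sqrt n\,\check\theta\dto\sqrt{c_2}\,T_1$. Let $B(y)$ be the value of $\beta$ at the point of
$\eta\mathbb Z$ nearest to $\sqrt{c_2}\,y$.

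Select $\lambda_1$ if $x\in A_n$ and $\lambda_2$ otherwise. Apply Lemma~\ref{lem:indep} to
$\mathbf 1\{\veps+s(t)\in A_n\}$ for each $t$, and sum over the rounding cells as in
Proposition~\ref{prop:dec}. The selected studentized estimator converges to a variable $T$ whose
law is given by
\begin{equation}\label{eq:T}
\E h(T)=\E\bigl[B(T_1)h(T_1)+(1-B(T_1))h(T_2)\bigr].
\end{equation}
The Hermite polynomials satisfy $\E[\He_k(T_2)\mid T_1]=g^{k/2}\He_k(T_1)$. Hence
\[
\E\He_k(T)=(1-g^{k/2})\,\E[B(T_1)\He_k(T_1)],\qquad k\ge1 .
\]
The function $B$ is bounded, even almost everywhere and not almost everywhere constant. By
completeness of the Hermite polynomials, the right side is nonzero for some even $k\ge2$. So $T^2$
is not $\chi^2_1$.

Exchanging $\lambda_1$ and $\lambda_2$ in the rule gives a second limit $T'$. By \eqref{eq:T}, the
laws of $T^2$ and $T'^2$ average to $\chi_1^2$. Both are therefore continuous, and at some $c>0$
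one of them has a larger upper tail than $\chi_1^2$.
\end{proof}

\begin{remark}[An example with centered residuals]\label{rem:uniform}
For uniform noise on $[-1,1]$ take $\lambda_2=(1,3)$, which has $g=3/10$, and $a_n=1$. The range of
$\veps+s(t)$ is $2+2|t|/\sqrt n+O_p(1/n)$. The event that the range exceeds $2+\eta/\sqrt n$
depends only on the centered residuals and has $\beta(t)=\mathbf 1\{t\ne0\}$. The second part of
the proof applies to it unchanged.
\end{remark}

\subsection{The role of rounding}

\begin{remark}[Rounding cannot be omitted]\label{rem:round}
Take \eqref{eq:two} with $a_n=1$, and $\Lambda$ as in Theorem~\ref{thm:converse}. Let $P$ be any
density with $g<1$ that satisfies items 3 and~4, however smooth. The unrounded least-squares
residuals satisfy $\sum_i(-1)^ie_i=0$. Almost surely, no sign vector other than $\pm((-1)^i)_i$ is
orthogonal to them. The unordered residuals therefore reveal the two groups, and with them
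$|\thfe(\lambda_1)-\thfe(\lambda_2)|$ for $\tilde\theta=\check\theta$.

The scaled difference of the two estimators tends to $\sqrt{c_2(1-g)}\,N$, where
$T_1=\sqrt g\,T_2+\sqrt{1-g}\,N$ and $N$ is standard normal and independent of $T_2$. Select
$\lambda_1$ when the scaled difference exceeds $\sqrt{c_2(1-g)}$ in absolute value. The
studentized limit then has second moment $1+(1-g)\E[N^2-1;\,|N|>1]>1$.
\end{remark}

\section{Discussion}

Post-selection distortion arises here when the rule can detect the error of the first stage.
Rounding hides the exact linear constraints that the residuals satisfy, and \eqref{eq:H} hides the
small spread that the fitting error adds to them. After that, it does not matter whether the rule
settles on one basis. Proposition~\ref{prop:dec} concerns arbitrary square-integrable scores, so it
can be combined with any other estimator that has an expansion like \eqref{eq:exp}.

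The results are first-order statements for independent errors, fixed $p$ and bounded degree. We
report no simulations, and the theory does not measure the finite-sample costs of estimated weights
and of selection observed by \citet{Za,Zc}. Two narrower questions remain. The test in
Theorem~\ref{thm:converse} uses the residuals together with their mean; for rules restricted to
centered residuals we prove sufficiency of \eqref{eq:H} and show failure only in the example of
Remark~\ref{rem:uniform}. Also, Remark~\ref{rem:round} concerns arbitrary rules, and does not decide
whether the minimum-variance rule itself needs rounding at a tie.

\section{Conclusions}

The rank-one covariance formula survives every permutation-invariant choice of a fractional-power
basis from the centered residuals of a rounded fit, with the variance reduction factor replaced by
its mean. The smoothness this requires of the noise is the second-difference
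condition~\eqref{eq:H}, which is necessary for the full class of selection rules. Minimizing the
estimated variance attains the covariance of the best candidate, and the fixed-basis confidence
regions remain valid at ties and near ties.

\appendix

\section{Proofs}

Throughout, $C$ denotes constants that do not depend on $n$.

\subsection{Laws that satisfy the condition}\label{app:H}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $f$ have finite Fisher information and put $u=\sqrt f$. Then
$u(\cdot\pm s)=u\pm su'+o(s)$ in $L^2(\R)$, and $u'=0$ almost everywhere on $\{u=0\}$. The map
$(a,b)\mapsto\sqrt{(a^2+b^2)/2}$ is Lipschitz. So the root density of $\frac12(P_s+P_{-s})$ is
$\sqrt{u^2+s^2u'^2}+o(s)$ in $L^2$. The quotient $(\sqrt{u^2+s^2u'^2}-u)/s$ is bounded by $|u'|$
and tends to zero almost everywhere. Dominated convergence gives \eqref{eq:H}.

For the second claim let
\[
f(x)\propto e^{-x^2/2}(1+w(x)),\qquad w(x)=\tfrac12\sum_{k\ge1}k^{-1/2}2^{-k}\cos(2^kx).
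\]
The function $w$ is even and uniformly continuous, $|w|\le1/2$, and
\[
|w(x+s)+w(x-s)-2w(x)|\le\sum_kk^{-1/2}2^{-k}\min\{4^ks^2,2\}=o(s).
\]
Expanding the second difference of the product gives
$|f(x+s)+f(x-s)-2f(x)|\le o(s)\,e^{2|x|}f(x)$, uniformly in $x$. The bound $H^2\le\chi^2$ yields
\eqref{eq:H}. Finite Fisher information would make $w$ absolutely continuous with $w'$ square
integrable over a period. By Parseval's identity this would force $\sum_k1/k<\infty$.
\end{proof}

\subsection{The uniform expansion}\label{app:exp}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
\emph{Step 1: a change of basis.} Define $\varphi_z$ also for complex $z$ with $\Re z>0$. We
construct numbers $0<\alpha\le1\le\beta$ with $\E|\veps|^{2\beta}<\infty$, a compact set
$\Gamma\subset\{\alpha\le\Re z\le\beta\}$, a finite measure $\nu$ on $\Gamma$, and real vector
functions
\begin{equation}\label{eq:rep}
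\Psi_\lambda=\int_\Gamma\varphi_z\,w_\lambda(z)\,\nu(dz),\qquad\lambda\in\bar\Lambda,
\end{equation}
with three properties. The map $\lambda\mapsto w_\lambda$ is continuous in the supremum norm. The
matrix $\Cov\Psi_\lambda(\veps)$ is nonsingular. For $\lambda\in\Lambda$, the vector $\Psi_\lambda$
is an invertible linear transform of $\Phi_\lambda$ with first coordinate $\varphi_1$.

Under item 4(b), let $\Gamma$ be the set of exponents in use, $\alpha$ and $\beta$ its extremes,
$\nu$ counting measure, and $\Psi_\lambda=\Phi_\lambda$. Under item 4(a), take $\alpha=q_-/2$ and
$\beta=q^*$. Let $\Gamma$ be the boundary of the rectangle $[\alpha,\beta]\times[-1,1]$ and $\nu$
arc length. The $k$th coordinate of $\Psi_\lambda$ is the divided difference
\[
\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\varphi_z\,dz}{(z-q_1)\cdots(z-q_k)} .
\]
By the residue theorem it is a combination of functions $\sgn(x)|x|^{q_j}\log^l|x|$. If $q_k$
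occurs $l$ times among $q_1,\dots,q_{k-1}$, then $\sgn(x)|x|^{q_k}\log^l|x|$ appears in it with a
nonzero coefficient and appears in no earlier coordinate. A nontrivial combination of the
coordinates is therefore analytic and nonconstant on each open half-line. Since $P$ has a density,
its variance is positive. The other two properties are immediate.

The quantities $\psi_\lambda$, $\kappa_\lambda$, $\hat\psi_\lambda$ and $\hat\kappa_\lambda$ are
invariant under invertible linear changes of basis. We compute them with $\Psi_\lambda$ from now
on. Then $m$, $F$ and $b$ are continuous on the compact set $\bar\Lambda$, and so is $F^{-1}$. This
gives the continuous extensions. Up to an additive constant,
$\psi_\lambda=\int\varphi_zv_\lambda(z)\,\nu(dz)$ with $v_\lambda$ continuous in the supremum norm.
Hence
\[
|G_n(\psi_\lambda)-G_n(\psi_{\lambda'})|\le\|v_\lambda-v_{\lambda'}\|_\infty
\int|G_n(\varphi_z)|\,\nu(dz),
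\]
and $|G_n(\psi_\lambda)|$ has a bound of the same kind. The integral has bounded expectation, so
tightness follows from the Arzel\`a--Ascoli theorem.

\emph{Step 2: linearization.} Put
$\zeta(u)=\E\sup_{z\in\Gamma}|\varphi_z'(\veps+u)-\varphi_z'(\veps)|$. We claim that
$\zeta(u)\to0$ as $u\to0$. We have $|\varphi_z'(x)|\le C(|x|^{\alpha-1}+|x|^{\beta-1})$. If
$\alpha=1$, the exponents are real and at least one, the derivatives are continuous, and dominated
convergence applies. If $\alpha<1$, it applies on $\{|\veps|>\delta\}$. The bounded density makes
the contribution of $\{|\veps|\le\delta\}$ at most $C\delta^\alpha$ for small $\delta$ and
$|u|\le\delta/2$. This proves the claim.

Since $\varphi_z$ is locally absolutely continuous, for each $K$
\[
\E\frac1{\sqrt n}\sum_i\ \sup_{z\in\Gamma,\,|u|\le K/\sqrt n}
\bigl|\varphi_z(\veps_i+u)-\varphi_z(\veps_i)-u\varphi_z'(\veps_i)\bigr|
\le2K\sup_{|u|\le K/\sqrt n}\zeta(u)\to0 .
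\]
This applies to $e_i$ and to $e_i^c$, because $e_i-\veps_i=-d_i\T t/\sqrt n+O_p(1/n)$ uniformly in
$i$, and
\begin{equation}\label{eq:ebar}
\sqrt n\,\bar e=\xi_n-\dbar\T t+o_p(1).
\end{equation}
Put $b_z=\E\varphi_z'(\veps)$. For bounded deterministic weights $c_{ni}$, truncation shows that
$n^{-1}\sum_ic_{ni}(\varphi_z'(\veps_i)-b_z)\to0$ in mean for each $z$. By dominated convergence
its $L^1(\nu)$ norm also tends to zero in mean.

We must also replace $\tilde D_i$ by $D_i$. As a function of $t$ on a bounded set,
$\tilde D_i-D_i$ vanishes at zero and has Lipschitz constant $Cn^{-1/2}$. The replacement is
therefore harmless in the linear term. The remaining sum is
$n^{-1/2}\sum_i(\tilde D_i-D_i)(\varphi_z(\veps_i)-\E\varphi_z(\veps))$. For nonrandom $t$ its
second moment is $O(1/n)$, uniformly in $z$. Its Lipschitz constant in $t$ is at most
$Cn^{-1}\sum_i(1+|\veps_i|^\beta)=O_p(1)$. A finite net shows that its $L^1(\nu)$ norm is $o_p(1)$
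uniformly on bounded sets of $t$.

Since $n^{-1}\sum_iD_id_i\T\to V$, we obtain, with remainders measured in $L^1(\nu)$,
\begin{align}
n^{-1/2}\textstyle\sum_i\tilde D_i\varphi_z(e_i)&=G_n(\varphi_z)-b_zVt+o_p(1),\label{eq:A}\\
n^{-1/2}\textstyle\sum_i[\varphi_z(e_i)-\varphi_z(e_i^c)]&=b_z\sqrt n\,\bar e+o_p(1).\label{eq:B}
\end{align}
By \eqref{eq:rep}, the same expansions hold for $\Psi_\lambda$ uniformly in $\lambda$.

\emph{Step 3: the weights.} Let $k(z,x)$ be jointly continuous, with $z$ in a compact set and
$|k|\le C(1+|x|^{2\beta})$. If $\max_i|e_i'-\veps_i|\pto0$, then
\begin{equation}\label{eq:ulln}
\sup_z\Bigl|\frac1n\sum_ik(z,e_i')-\E k(z,\veps)\Bigr|\pto0 .
\end{equation}
For $e_i'=\veps_i$ this is the uniform law of large numbers. The general case follows because
$\E\sup_{z,|u|\le\delta}|k(z,\veps+u)-k(z,\veps)|\to0$ as $\delta\to0$. Applied to $\varphi_z$ and
$\varphi_z\varphi_{z'}$, it gives uniform consistency of $\hat F$, and consistency of $\hat c_2$.
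If $\alpha=1$, it also gives consistency of $\hat b$, since the floor moves each $|e_i^c|$ by at
most $\ell_n$.

Let $\alpha<1$, and let the density be at most $M$ on $[-3\delta_0,3\delta_0]$, with
$\delta_0\le1$. We claim that, with probability tending to one,
\begin{equation}\label{eq:count}
\#\{i:|e_i^c|\le v\}\le16Mnv\qquad\text{for all }v\in[n^{-4/5},\delta_0].
\end{equation}
We have $e_i^c=\veps_i+s_i(t)-\xi_n/\sqrt n$, and by tightness we may restrict $(t,\xi_n)$ to a
fixed ball. Cover the ball by a net of mesh $1/n$. Moving $(t,\xi_n)$ to the nearest net point
changes each $e_i^c$ by $O(n^{-3/2})$. Fix a net point and $v=2^{-l}\delta_0\ge n^{-4/5}$. The
number of the corresponding values in $[-2v,2v]$ is a sum of independent indicators with mean at
most $4Mnv$. By Chernoff's bound it exceeds $8Mnv$ with probability at most $\exp(-4Mn^{1/5}/3)$.
A union bound over polynomially many choices proves \eqref{eq:count}.

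With probability tending to one, $\ell_n\ge n^{-4/5}$. Summing \eqref{eq:count} over dyadic shells
then gives, for each fixed $\delta\le\delta_0$,
\[
\frac1n\sum_i\max\{|e_i^c|,\ell_n\}^{\alpha-1}\mathbf 1\{|e_i^c|\le\delta\}\le C\delta^\alpha ,
\]
with $C$ independent of $\delta$. The same bound holds for
$\E[|\veps|^{\alpha-1};|\veps|\le\delta]$. Multiply $\varphi_z'$ by an even continuous cutoff that
vanishes on $[-\delta/2,\delta/2]$ and equals one outside $[-\delta,\delta]$. Apply
\eqref{eq:ulln} to the product and let $\delta\to0$. This proves uniform consistency of $\hat b$,
and hence of $\hat F^{-1}\hat b$ and $\hat\kappa_\lambda$.

\emph{Step 4: conclusion.} Multiply \eqref{eq:A} and \eqref{eq:B}, written for $\Psi_\lambda$, by
the weights $\hat F^{-1}\hat b$. Their right sides are $O_p(1)$ uniformly in $\lambda$. We obtain
\eqref{eq:U} and $n^{-1/2}\sum_i\hat\psi_\lambda(e_i)=\kappa_\lambda\sqrt n\,\bar e+o_p(1)$. With
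$\tilde d_i=\tilde D_i+\tilde d$ and \eqref{eq:ebar},
\[
\frac1{\sqrt n}\sum_i\tilde d_i\hat\psi_\lambda(e_i)
=G_n(\psi_\lambda)+\kappa_\lambda\dbar\,\xi_n-\kappa_\lambda Qt+o_p(1).
\]
Substitution in \eqref{eq:step} gives \eqref{eq:exp}. In the same way, the first coordinate of
$\Psi_\lambda$ gives $n^{-1/2}\sum_i\tilde d_ie_i=G_n(\varphi_1)+\dbar\,\xi_n-Qt+o_p(1)$. For
$\tilde\theta=\check\theta$ the left side vanishes with probability tending to one, which proves
\eqref{eq:nls}.
\end{proof}

\subsection{Order statistics under small centered shifts}\label{app:order}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Put $\omega(\delta)=\sup_{0\le u\le\delta}H(\frac12P_u+\frac12P_{-u},P)$. Condition \eqref{eq:H}
says that $\omega(\delta)=o(\delta)$.

\emph{Step 1: general centered shifts.} We show that every finitely supported mean-zero law $\mu$
on $[-\delta,\delta]$ satisfies
\begin{equation}\label{eq:mix}
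H(P*\mu,P)\le4\,\omega(\delta).
\end{equation}
Such a law is a mixture of the point mass at zero and mean-zero two-point laws. By convexity of
$H^2$ we may assume that $\mu$ is supported on $\{-a,b\}$ with $0<a,b\le\delta$.

Consider the walk that starts at zero and moves from $y$ to $y\pm\min\{y+a,b-y\}$ with equal
probabilities; this is bold play \citep{DS}. Its steps have length at most $\delta$. After $k$
steps it is outside $\{-a,b\}$ with probability at most $2^{-k}$. It is a martingale, so its law
$\mu_k$ tends to $\mu$ in total variation. Joint convexity and translation invariance give
$H^2(P*\mu_{k+1},P*\mu_k)\le2^{-k}\omega(\delta)^2$. Since $\sum_{k\ge0}2^{-k/2}<4$, the triangle
inequality yields \eqref{eq:mix}.

\emph{Step 2: a single shift.} Put $\tau(u)=H(P_u,P)=\tau(-u)$. For $a\ge b\ge0$, the number
$r=\sqrt{(a^2+b^2)/2}$ satisfies $(a-b)/2\le r-b\le(a-b)/\sqrt2$. Hence
$(a-r)^2+(b-r)^2\le(2-\sqrt2)(a-b)^2$. Apply this to the root densities of $P_u$ and $P_{-u}$ with
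respect to a dominating measure. With $M_u=\frac12(P_u+P_{-u})$ we get
\[
H^2(P_u,M_u)+H^2(P_{-u},M_u)\le(2-\sqrt2)\,\tau(2u)^2 .
\]
One of the two terms is at most half of the right side, and $\sqrt{1-1/\sqrt2}<0.55$. Thus
$\tau(u)\le0.55\,\tau(2u)+\omega(u)$. As $0.55\cdot2^{3/4}<0.93$, the function
$k(u)=u^{-3/4}\tau(u)$ satisfies $k(u)\le0.93\,k(2u)+C$ on $(0,1]$. It is bounded on $[1,2]$, so
induction over dyadic intervals gives
\begin{equation}\label{eq:holder}
\tau(u)\le C|u|^{3/4}.
\end{equation}
In particular $\TV(P_u,P)\to0$.

\emph{Step 3: passing to an i.i.d.\ sample.} Let $P^1,\dots,P^n$, $n\ge2$, be any laws with
$H^2(P^i,P^j)\le\Delta$ for all $i,j$, and let $\bar P$ be their average. We show that the laws of
the order statistics under $\bigotimes_iP^i$ and under $\bar P^{\otimes n}$ are at total variation
distance at most
\begin{equation}\label{eq:sym}
\lceil5\log_2n\rceil\,\sqrt n\,\Delta+1/n .
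\end{equation}

Take two of the laws, with densities $f_1$ and $f_2$, and put $u=(f_1+f_2)/2$ and $v=(f_1-f_2)/2$.
An independent pair from these laws, listed in random order, has density $u(x)u(y)-v(x)v(y)$. Its
$\chi^2$ divergence from $u(x)u(y)$ is $(\int v^2/u)^2$. Moreover,
\[
\int\frac{v^2}u=\int(\sqrt{f_1}-\sqrt{f_2})^2\,
\frac{(\sqrt{f_1}+\sqrt{f_2})^2}{2(f_1+f_2)}\le\Delta .
\]
Now take $\lfloor n/2\rfloor$ disjoint pairs of indices, and replace both laws in each pair by their
average. Reordering within pairs does not affect the order statistics. By subadditivity of $H^2$,
their law moves by at most $\sqrt n\,\Delta$ in total variation. The new laws are convex
combinations of the old ones, so their squared Hellinger distances are still at most $\Delta$. The
operation can therefore be repeated at the same cost.

We choose the pairs by the potential argument used in load balancing \citep{GM}. Write the current
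$i$th law as $\sum_jA_{ij}P^j$, where $A$ is doubly stochastic with rows $A_i$. Put
$\mathcal E=\sum_{i,j}(A_{ij}-1/n)^2$; initially $\mathcal E=n-1$. Averaging the pair $\{i,j\}$
lowers $\mathcal E$ by $\frac12|A_i-A_j|^2$, and $\sum_{i<j}|A_i-A_j|^2=n\mathcal E$. A uniformly
random matching therefore lowers $\mathcal E$ on average by
$\lfloor n/2\rfloor\mathcal E/(n-1)\ge\mathcal E/2$. So some matching at least halves
$\mathcal E$.

After $\lceil5\log_2n\rceil$ rounds, $\mathcal E\le n^{-4}$. The product of the current laws is
then within $\sum_{i,j}|A_{ij}-1/n|\le n\sqrt{\mathcal E}\le1/n$ of $\bar P^{\otimes n}$. This
proves \eqref{eq:sym}.

\emph{Step 4: conclusion.} Let $|s_i|\le K/\sqrt n$ and $P^i=P_{s_i}$. By \eqref{eq:holder} we may
take $\Delta=O(n^{-3/4})$, so \eqref{eq:sym} is $O(n^{-1/4}\log n)$. The empirical law of the $s_i$
has mean zero, and \eqref{eq:mix} gives
\[
\TV(\bar P^{\otimes n},P^{\otimes n})\le\sqrt n\,H(\bar P,P)\le4\sqrt n\,\omega(K/\sqrt n)\to0 .
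\qedhere
\]
\end{proof}

\subsection{Independence of the order statistics and the scores}\label{app:indep}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
A linear combination of the coordinates of $\mathbf G_n$ has the form
$Y=n^{-1/2}\sum_iD_i\T a(\veps_i)$, where $a:\R\to\R^p$ is square integrable with mean zero. Its
variance tends to the variance $\sigma^2$ of the same combination of $\mathbf G$. It suffices to
find $\sigma$-fields $\mathcal F$, depending on $n$, for which the order statistics of $\veps+s$
are measurable and
\begin{equation}\label{eq:cf}
\E[e^{\mathrm iY}\mid\mathcal F]\pto e^{-\sigma^2/2}.
\end{equation}
The joint characteristic function of $(W_n,\mathbf G_n)$ then factorizes in the limit. The
$\sigma$-fields below do not depend on $a$, and $\E Y^2\le C\,\E|a(\veps)|^2$. By approximation in
$L^2(P)$ we may therefore take $a$ bounded and Lipschitz.

Put $\delta_n=\max_i\{|s_i|+\TV(P_{s_i},P)\}\to0$. Choose integers $N=N_n\to\infty$ with
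$N^2\delta_n\to0$ and $N^2/n\to0$. Partition the indices into blocks $B$ of sizes between $N$ and
$2N$, so that the block means $\bar D_B$ of the $D_i$ satisfy
\begin{equation}\label{eq:blocks}
\sum_B|B|\,|\bar D_B|^2\le Cn/N .
\end{equation}
Such a deterministic partition exists. Indeed, $\sum_iD_i=0$, so a uniformly random partition with
given block sizes has $\E|\bar D_B|^2\le C/|B|$.

Let $\mathcal F_B$ be generated by the order statistics of $(\veps_i+s_i)_{i\in B}$, and
$\mathcal F$ by all the $\mathcal F_B$. Write $Y=\sum_BY_B$ and $Y_B=Y_B'+Y_B''(\veps_B)$, where
\[
Y_B'=\frac1{\sqrt n}\bar D_B\T\sum_{i\in B}a(\veps_i),\qquad
Y_B''(y)=\frac1{\sqrt n}\sum_{i\in B}(D_i-\bar D_B)\T a(y_i).
\]
By \eqref{eq:blocks}, $\sum_B\E(Y_B')^2\le C/N$.

Let $w$ be permutation invariant with $|w|\le1$. By exchangeability,
$\E[w(\veps_B)Y_B''(\veps_B)]=0$. Replacing $\veps_B$ by $\veps_B+s_B$ in both factors changes this
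expectation by at most $CN^2\delta_n/\sqrt n$. The reason is that $|Y_B''|\le CN/\sqrt n$, while
the two laws are within $2N\delta_n$ in total variation. Removing the shift again from the second
factor costs at most $CN\delta_n/\sqrt n$, because $a$ is Lipschitz. Taking the supremum over $w$,
\[
\E\bigl|\E[Y_B''(\veps_B)\mid\mathcal F_B]\bigr|\le CN^2\delta_n/\sqrt n .
\]
The second moment of this conditional expectation is thus at most $CN^3\delta_n/n$. There are at
most $n/N$ blocks, so $\mu_B=\E[Y_B\mid\mathcal F_B]$ satisfies
\[
\sum_B\E\mu_B^2\le C/N+CN^2\delta_n\to0 .
\]

Given $\mathcal F$, the $Y_B$ are independent, have means $\mu_B$, and are bounded by
$CN/\sqrt n\to0$. The $\mu_B$ are independent and centered, so $\sum_B\mu_B\pto0$. The sum
$\sum_B\E[Y_B^2\mid\mathcal F_B]$ has mean $\Var Y$ and variance at most
$\sum_B\E Y_B^4\le CN^2n^{-1}\Var Y\to0$. Hence the conditional variance of $Y$ tends to $\sigma^2$
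in probability. The Lindeberg theorem, applied conditionally along subsequences on which these
convergences hold almost surely, gives \eqref{eq:cf}.
\end{proof}

\end{document}
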